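# Deciding Whether the Distance Bound on Controllability Is Attained Is ∃ℝ-Complete on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the smallest rank of the controllability matrix of a diffusively coupled leader-follower network over all positive edge weights. Yazıcıoğlu, Abbas and Egerstedt bounded this rank from below using the distances to the leaders. We prove that, when the number of leaders is unrestricted, deciding whether their bound is attained is complete for the existential theory of the reals, and hence NP-hard, even on trees of maximum degree four. This follows from a universality theorem: the positive solutions of any system of integer polynomial equations are the image, under an explicit map, of the weights that attain the bound on such a tree. Consequently, no efficiently checkable lower bound is exact on all trees unless NP = coNP, and the worst-case weights of a tree can require any prescribed real algebraic number. In contrast, the distance bound decides exactly whether a tree is completely controllable for all weights.

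## I. Introduction

Diffusive coupling is a standard model for robot teams, sensor networks and power systems. When inputs reach only a few *leaders* and the coupling weights are unknown, one would like to read from the interaction graph how many dimensions are certain to be controllable. This number is the minimum rank of the controllability matrix over all positive weights. It is known as the dimension of the strong structurally controllable subspace, and we denote it by $\gamma_\mathcal{L}$.

Network controllability has been related to *equitable partitions* [2], *matchings* [3], *zero forcing* [4] and *graph distances* [5], [1]. In [1], the distances to the leaders yield a lower bound $\delta_\mathcal{L}\le\gamma_\mathcal{L}$. Later work combined this bound with zero forcing [6] and gave faster algorithms for it [7]; see also the survey [8]. Exact computation of $\gamma_\mathcal{L}$ is regarded as difficult because of its relation to rank minimization [7], which is hard for general matrix patterns [9]. Trees are the natural place to expect a formula. For example, the minimum rank of the symmetric matrices described by a tree is determined by a path cover [10].

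Our main result (Theorem 4.6) shows that trees of maximum degree four, with sufficiently many leaders, can encode arbitrary polynomial equations. From a system of equations we construct in polynomial time a tree for which $\gamma_\mathcal{L}=\delta_\mathcal{L}$ exactly when the system has a positive solution. The construction also applies to the class of all symmetric matrices described by the tree.

The proof starts from the observation that equality in the distance bound forces different parts of a tree to share eigenvalues (Section III). A single leader can therefore pass a long list of real numbers between its branches. In Section IV we build branches that select entries of such a list and test equations on them. Section V gives the consequences for controllability bounds and leader selection, and Section VI concludes.

The closest earlier work is that of Barioli and Fallat [11], who found that eigenvalue multiplicities on a tree can force a linear relation among the eigenvalues. Ferrero et al. [12] obtained further relations of this kind from disjoint paths. The example in Section III and our linear test adapt this phenomenon. The form of the main theorem follows Mnëv [13], and the reduction to addition and inversion follows an idea in [14].

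## II. Preliminaries

### A. Graph Theory

Throughout, $\mathcal{G}=(V,E)$ is a tree with $n$ nodes, and $dist(u,v)$ is the number of edges on the path from $u$ to $v$. The *eccentricity* of a node is its largest distance to another node. Weights $w:E\to\mathbb{R}^+$ define the Laplacian $L$, which has off-diagonal entries $-w(u,v)$ on the edges, zeros at the other off-diagonal positions, and zero row sums.

Let $\mathcal{S}(\mathcal{G})$ be the set of real symmetric matrices whose off-diagonal entries are nonzero exactly on the edges. It contains every Laplacian of $\mathcal{G}$. We write $A[K]$ for the principal submatrix of $A$ on a node set $K$.

### B. Leader-Follower Networks

For a nonempty leader set $\mathcal{L}\subseteq V$, the dynamics are $\dot x=-Lx+Bu$, where the columns of $B$ are the unit vectors $e_l$, $l\in\mathcal{L}$. Put
$$\Gamma(A)=[\,B\ \ AB\ \cdots\ A^{n-1}B\,],\qquad \gamma_\mathcal{L}=\min_{w}\operatorname{rank}\Gamma(L).$$
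For symmetric $A$, the space $\ker\Gamma(A)^T$ is the largest $A$-invariant subspace whose vectors vanish on $\mathcal{L}$.

**Definition 2.1** *(PMI Sequence [1]):* A sequence of nodes $v_1,\dots,v_k$ is *pseudo-monotonically increasing* (PMI) if for each $i$ there is a leader $l_i$ with
$$dist(l_i,v_i)<dist(l_i,v_j)\quad\text{for all } j>i.$$
The *distance bound* $\delta_\mathcal{L}$ is the greatest length of a PMI sequence.

For $A\in\mathcal{S}(\mathcal{G})$ and $r=dist(l_i,v_i)$, the vector $A^re_{l_i}$ is nonzero at $v_i$ and zero at all later $v_j$. Thus the rows of $\Gamma(A)$ indexed by a PMI sequence are linearly independent, and
$$\operatorname{rank}\Gamma(A)\ge\delta_\mathcal{L}.\tag{1}$$
This is the argument of [1, Theorem 3.2]. On a tree it needs no sign assumption, because shortest paths are unique.

### C. Spectra of Trees

Let $T$ be a tree, $A\in\mathcal{S}(T)$, and $v$ a node. The *support* $\sigma(v)$ is the set of eigenvalues having an eigenvector that is nonzero at $v$. It is the pole set of
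$$m_v(\lambda)=[(\lambda I-A)^{-1}]_{vv},$$
and it contains the poles of every entry in row $v$ of $(\lambda I-A)^{-1}$. We call a function $\sum_i\rho_i/(\lambda-\mu_i)$ with real $\mu_i$ and $\rho_i>0$ *positive*. Each $m_v$ is positive.

For a finite set $Z\subset\mathbb{R}$, let $P_Z=\prod_{z\in Z}(\lambda-z)$. The *interior* of $Z$ is $Z$ without its least and greatest points. We write $Z\prec Z'$ if $|Z'|=|Z|+1$ and one point of $Z$ lies strictly between each two consecutive points of $Z'$. We use three standard facts. The first is a partial fraction expansion, the second is a Schur complement, and the third is the classical theory of Jacobi matrices [15].

**(F1)** If $f$ is positive with pole set $Z$ and $a\in\mathbb{R}$, then $\lambda-a-f=P_{Z'}/P_Z$ with $Z\prec Z'$. Every pair $Z\prec Z'$ arises in this way.

**(F2)** For each neighbor $u$ of $v$, let $A_u$ be the submatrix on the component of $T-v$ containing $u$, and let $m'_u$ be the function of $A_u$ at $u$. Then
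$$\frac1{m_v}=\lambda-A_{vv}-\sum_uA_{uv}^2\,m'_u,\qquad \det(\lambda I-A)=\frac1{m_v}\prod_u\det(\lambda I-A_u).$$

**(F3)** If $T$ is a path, then $A$ has a simple spectrum $Z'$, which is the support of each end. Deleting an end leaves a spectrum $Z\prec Z'$, and every pair $Z\prec Z'$ arises in this way. Hence every positive function with $q\ge1$ poles is a positive multiple of the function at an end of some $q$-node path.

## III. Leader-Follower Distances and Controllability of Trees

In this section, we evaluate the distance bound on a family of trees and derive a consequence of equality in (1). We begin with a source of PMI sequences.

**Lemma 3.1.** *Consider node-disjoint paths in a tree, each starting at a leader. Their nodes can be ordered into a PMI sequence.*

*Proof.* It suffices to show that every nonempty set $W$ of these nodes contains a node that is the unique nearest point of $W$ to some leader. We can then list that node, remove it, and repeat.

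Suppose that $W$ has no such node. For each path meeting $W$, some node of $W$ on another path is at least as close to its leader as every node of $W$ on the path itself. Following these choices gives a cycle. That is, there are distinct leaders $l_1,\dots,l_p$ with $p\ge2$, and nodes $y_i\in W$ on the path of $l_i$, such that
$$dist(l_i,y_{i+1})\le dist(l_i,y_i),\tag{2}$$
with indices modulo $p$.

The segments from $l_i$ to $y_i$ are disjoint. Together with the connecting paths from $l_i$ to $y_{i+1}$, they form a closed walk. A closed walk in a tree uses every edge an even number of times, so every edge of a segment also lies on a connecting path. A connecting path joins two disjoint segments, so it also uses an edge outside all segments. Hence $\sum_i dist(l_i,y_{i+1})>\sum_i dist(l_i,y_i)$, contradicting (2). ∎

This already settles complete controllability. In the *zero forcing* process, the leaders start black, and a black node with exactly one white neighbor turns that neighbor black. The leaders form a *zero forcing set* if all nodes become black. On any graph, $\delta_\mathcal{L}=n$ implies that they do [6].

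**Proposition 3.2.** *On a tree, the following are equivalent: $\delta_\mathcal{L}=n$; $\gamma_\mathcal{L}=n$; $\mathcal{L}$ is a zero forcing set.*

*Proof.* The forcing chains of a zero forcing set are disjoint paths that start at leaders and cover $V$. Lemma 3.1 then gives $\delta_\mathcal{L}=n$, which implies $\gamma_\mathcal{L}=n$ by (1).

Suppose instead that the process stops with white nodes remaining. Select a component of the white subgraph. For every black node adjacent to exactly one selected component, select a second adjacent white component, and continue. Since $\mathcal{G}$ is a tree, each black node ends up adjacent to zero or two selected components.

For each selected component $K$, scale the weights of the edges meeting $K$ so that the least eigenvalue of $L[K]$ is 1. The corresponding eigenvector is positive. Proceeding outward, multiply these eigenvectors by nonzero scalars so that their contributions cancel at each black node. Their sum is an eigenvector of $L$ that vanishes on $\mathcal{L}$. Thus $\gamma_\mathcal{L}<n$. ∎

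**Definition 3.1** *(Tailed Tree):* A tree with leaders is *tailed* if the leaders are assigned distinct components of $\mathcal{G}-\mathcal{L}$, called their *tails*, with two properties:

1. The tail of $l$ is a path with an end adjacent to $l$.
2. If this tail has $t_l$ nodes, then every node of every component of $\mathcal{G}-\mathcal{L}$ adjacent to $l$ is within distance $t_l$ of $l$.

The other components of $\mathcal{G}-\mathcal{L}$ are called *blocks*.

**Lemma 3.3.** *In a tailed tree, the nodes outside the blocks form a longest PMI sequence in some order. Thus $\delta_\mathcal{L}=\sum_l(t_l+1)$.*

*Proof.* These nodes form a PMI sequence by Lemma 3.1. Conversely, take any PMI sequence. Let $x_i$ be the last leader on the path from $l_i$ to $v_i$, and let $r_i=dist(x_i,v_i)$. Then $0\le r_i\le t_{x_i}$. If $(x_i,r_i)=(x_j,r_j)$ with $i<j$, then
$$dist(l_i,v_j)\le dist(l_i,x_i)+r_i=dist(l_i,v_i),$$
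which is impossible. So the pairs $(x_i,r_i)$ are distinct, and there are at most $\sum_l(t_l+1)$ of them. ∎

**Lemma 3.4.** *Let $\mathcal{G}$ be tailed, and let $A\in\mathcal{S}(\mathcal{G})$ satisfy $\operatorname{rank}\Gamma(A)=\delta_\mathcal{L}$. Let $l$ be a leader adjacent to no tail except its own tail $Q$, and let $v$ be a neighbor of $l$ in a block $K$. Then the support of $v$ for $A[K]$ is contained in the spectrum of $A[Q]$.*

*Proof.* Let $U=\ker\Gamma(A)^T$. By Lemma 3.3, $\dim U$ is the number of block nodes, and the rows of $\Gamma(A)$ indexed by the other nodes are independent. Restriction to the block nodes is therefore injective on $U$, and hence bijective. Vectors in $U$ vanish on the leaders, so this restriction intertwines $A$ with the direct sum of its submatrices on the blocks.

Let $A[K]y=\lambda y$ with $y_v\ne0$. Extend $y$ by zero to the other blocks and lift it to $x\in U$. Then $Ax=\lambda x$. In row $l$ of this equation, the term $A_{lv}y_v$ can be canceled only by the first node of $Q$. So $x$ is nonzero on $Q$, and its restriction to $Q$ is an eigenvector of $A[Q]$ for $\lambda$. ∎

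*Example –* Take a path $v_1,\dots,v_7$, and attach leaders with tails of 5, 4 and 5 nodes to $v_3$, $v_4$ and $v_5$. This tree has 24 nodes and $\delta_\mathcal{L}=17$. We claim that $\gamma_\mathcal{L}\ge18$.

Suppose that the rank is 17, and let $\lambda_1<\dots<\lambda_7$ be the spectrum of the block. By Lemma 3.4, the supports of $v_3,v_4,v_5$ have at most $5,4,5$ points. By (F1) and (F2), both branches at $v_4$ then have the spectrum $Z=\{\lambda_2,\lambda_4,\lambda_6\}$. Two eigenvectors vanish at $v_3$. Their eigenvalues form the spectrum on $\{v_1,v_2\}$, so they interlace $Z$ and equal $\lambda_3,\lambda_5$. The same holds for $\{v_6,v_7\}$. Both branch functions at $v_4$ therefore vanish at $\lambda_3$ and $\lambda_5$, as does $1/m_{v_4}$. Now (F2) gives $\lambda_3=A_{v_4v_4}=\lambda_5$, a contradiction.

## IV. An Algorithm for Encoding Polynomial Equations in Trees

In this section, we turn the containments of Lemma 3.4 into arbitrary polynomial constraints. We first reduce attainment of the bound to a problem about finite sets of real numbers.

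### A. Diagrams

**Definition 4.1** *(Diagram):* A *diagram* consists of *registers*, each with a positive integer *capacity*, and of trees called *blocks*. Some block nodes are *ports*. Each port is connected to one register, whose capacity exceeds the eccentricity of the port in its block. These connections form a tree on the set of registers and blocks.

A *value* of a register of capacity $q$ is a set of $q$ real numbers. A block $K$ *admits* given values if, for some matrix in $\mathcal{S}(K)$, the support of each port lies in the value of its register. A *solution* is a choice of values admitted by all blocks.

A diagram defines a network as follows. Replace each register of capacity $q$ by a leader with a tail of $q$ nodes, and join this leader to the register's ports. Next, attach a new leader, called a *sink*, to each node of these tails and to each block node that is not a port. If that node lies in a tail or block with $b$ nodes, give the sink a tail of $2b$ nodes. The result is a tailed tree.

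**Lemma 4.1.** *Let $(\mathcal{G},\mathcal{L})$ be the network of a diagram.*

*(a) If $A\in\mathcal{S}(\mathcal{G})$ and $\operatorname{rank}\Gamma(A)=\delta_\mathcal{L}$, then the spectra of $A$ on the register tails form a solution.*

*(b) Every solution, after a common translation of all its values, arises in this way from a Laplacian with positive weights.*

*Proof.* Part (a) follows from Lemma 3.4 and (F3).

For (b), choose block matrices that witness the solution. By (F3), choose for each register tail a matrix whose spectrum is the value of the register. Diagonal similarities with entries $\pm1$ make all entries on edges negative. Add the same large multiple of the identity to all these matrices, so that all row sums and eigenvalues become positive.

Use the negated off-diagonal entries as edge weights. Every node considered so far is adjacent to a leader. Divide its row sum into positive weights on its edges to leaders. The chosen matrices are now principal submatrices of the Laplacian.

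Next consider a sink attached to a block or register tail $K$ with $b$ nodes. Choose distinct positive numbers $\theta_1,\dots,\theta_b$ that include all eigenvalues of $L[K]$. On the sink's tail $u_1,\dots,u_{2b}$, give the edge $u_{2j-1}u_{2j}$ the weight $w_j$. Give the other edges, including the edge from $u_1$ to the sink, the weight $\varepsilon$. At $\varepsilon=0$ and $w_j=\theta_j/2$, the tail matrix has the simple eigenvalues $2w_j$, whose Jacobian with respect to $(w_j)$ is $2I$. By the implicit function theorem, some small $\varepsilon>0$ and positive $w_j$ make every $\theta_j$ an eigenvalue of this tail.

Now take an eigenvector of one block, with eigenvalue $\lambda$. At each port where it is nonzero, $\lambda$ is an eigenvalue of the register's tail. The tail eigenvector is nonzero at its first node, so adding a multiple of it cancels the contribution at the register's leader. Cancel the contributions at the sinks in the same way, using their tails.

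This gives an eigenvector of $L$ that vanishes on all leaders and all other blocks. Doing so for an eigenbasis of every block gives as many independent vectors in $\ker\Gamma(L)^T$ as there are block nodes. Lemma 3.3 and (1) yield $\operatorname{rank}\Gamma(L)=\delta_\mathcal{L}$. ∎

### B. Blocks

**Definition 4.2** *(Comb):* Let $h\ge1$ and $N\ge2h+1$. An *$(N,h)$-comb* is built on a path $v_1,\dots,v_N$. Its *input* is the port $v_N$, with capacity $N$. For $1\le i\le h$, its *output $i$* is the port $v_{i+1}$, with capacity $N-i$. We use two kinds.

- A *selector* has $N=2h+1$. For each $1\le i<h$, a path of $i$ nodes, called a *tooth*, is attached by an end to $v_{i+1}$.
- An *$N$-test* has $h=3$ and no teeth.

In both kinds, each capacity is one more than the eccentricity of its port.

**Lemma 4.2.** *A comb admits the input value $\Lambda$ and output values $\Lambda_1,\dots,\Lambda_h$ if and only if the following hold.*

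1. *$\Lambda_i=\Lambda\setminus Z_i$, where $Z_1\prec\dots\prec Z_h$ are subsets of the interior of $\Lambda$ with $|Z_i|=i$.*
2. *In the case of a test, $P_{Z_3}/P_{Z_1}$ has the same value at both points of $Z_2$.*

*Proof.* Let $T_i$ be the component containing $v_i$ after deletion of the edge $v_iv_{i+1}$, and let $T_N$ be the whole comb. For a matrix $A$ on the comb, let $m_i$ be the function of $A[T_i]$ at $v_i$.

*Necessity.* By (F1) and (F2), $m_{i+1}$ has at least one more pole than $m_i$. The function $m_1$ has one pole, and $m_N$ has at most $N$. So the pole set $Z_i$ of $m_i$ has exactly $i$ points, and $Z_N=\Lambda$. It also follows that $Z_i\prec Z_{i+1}$ and $m_{i+1}=P_{Z_i}/P_{Z_{i+1}}$.

The vector $x=(\lambda I-A)^{-1}e_{v_N}$ satisfies $x_{v_j}=A_{v_jv_{j+1}}m_j\,x_{v_{j+1}}$. Hence $x_{v_{i+1}}$ is a nonzero constant times
$$m_{i+1}\cdots m_N=P_{Z_i}/P_\Lambda .$$
For $i\le h$, this gives $\Lambda\setminus Z_i\subseteq\sigma(v_{i+1})\subseteq\Lambda_i$. Since $|\Lambda_i|=N-i$, we get $Z_i\subseteq\Lambda$ and $\Lambda_i=\Lambda\setminus Z_i$. Interlacing keeps $Z_i$ in the interior of $\Lambda$. For a test, (F2) gives
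$$P_{Z_3}=(\lambda-a)P_{Z_2}-b^2P_{Z_1}\tag{3}$$
for some real $a$ and $b\neq0$, which implies condition 2.

*Sufficiency.* We first construct $A[T_h]$ so that $m_i$ has the pole set $Z_i$ for each $i\le h$, starting with the point of $Z_1$ as the diagonal entry of $v_1$.

For a test, the common value in condition 2 is negative by interlacing, so (3) holds for some $a$ and $b\ne0$. Construct $A[T_2]$ by (F3), and extend it using (3).

For a selector, write $P_{Z_{i+1}}/P_{Z_i}=\lambda-a-f$ as in (F1). For small $\varepsilon>0$, the function $f-\varepsilon^2m_i$ is positive with pole set $Z_i$. Realize it on the tooth at $v_{i+1}$ by (F3). Give $v_{i+1}$ the diagonal entry $a$ and the edge $v_iv_{i+1}$ the entry $\varepsilon$.

In both cases, the determinant formula in (F2) shows that all eigenvalues of $A[T_h]$ lie in $Z_1\cup\dots\cup Z_h$.

The points of $Z_h$ are interior to $\Lambda$, and any two are separated by a point of $Z_{h-1}$. So there is a set $Z'\supseteq Z_h$ with $Z'\prec\Lambda\setminus Z_h$. Write $P_{\Lambda\setminus Z_h}/P_{Z'}=\lambda-a-f$. As above, give $v_{h+1}$ the diagonal entry $a$, join it to $v_h$ with a small entry $\varepsilon$, and realize $f-\varepsilon^2m_h$ on the path $v_{h+2},\dots,v_N$. This path has $N-h-1=|Z'|$ nodes, as required.

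By (F2), the characteristic polynomial of the resulting matrix is $P_{\Lambda\setminus Z_h}\det(\lambda I-A[T_h])$. All its roots lie in $\Lambda$. Also by (F2), $1/m_{v_{i+1}}$ has a pole at every point of $Z_i$. Therefore $\sigma(v_{i+1})\subseteq\Lambda\setminus Z_i$. ∎

**Lemma 4.3.** *(a) A selector admits every input $\lambda_{-h}<\dots<\lambda_h$, and its outputs are uniquely determined by*
$$Z_i=\{\lambda_{1-i},\lambda_{3-i},\dots,\lambda_{i-1}\}.$$

*(b) A 7-test admits the input $\lambda_{-3}<\dots<\lambda_3$ if and only if $\lambda_{-2}+\lambda_2=\lambda_{-1}+\lambda_1$. Its output 1 then omits $\lambda_0$.*

*(c) Let the six interior points of the input of an 8-test have consecutive gaps $g_1,\dots,g_5$, read in either direction. Suppose that $g_1<g_4$ and $g_1+g_2<g_5$. Then the input is admitted if and only if*
$$g_2g_4(g_5-g_1)=g_1g_3(g_2+g_3+g_4+g_5).\tag{4}$$

*Proof.* (a) The sets $Z_h$ and $Z_{h-1}$ alternate and fill the $2h-1$ interior points. Proceeding downward, each gap of $Z_{i+1}$ contains exactly one point of $\Lambda$, which determines $Z_i$.

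(b) The sets $Z_i$ are as in (a), so $P_{Z_3}/P_{Z_1}=(\lambda-\lambda_{-2})(\lambda-\lambda_2)$. This has equal values at $\lambda_{\pm1}$ exactly when the two sums agree.

(c) The conditions of Lemma 4.2 are invariant under reflection, so take the gaps from left to right. Call the interior points $p_1<\dots<p_6$. The set $Z_2\cup Z_3$ consists of five of them.

Suppose that $Z_1\subseteq Z_3$. As in (b), the first and last gaps of these five points must be equal. If $p_6$ is omitted, they are $g_1<g_4$. Otherwise the first is at most $g_1+g_2$ and the last is at least $g_5$. So this case cannot occur.

Thus $Z_2=\{p_2,p_5\}$, and $Z_1$ is $\{p_3\}$ or $\{p_4\}$. Put $\Delta=g_2+g_3+g_4$. For $Z_1=\{p_3\}$, condition 2 of Lemma 4.2 reads
$$\frac{g_1(\Delta+g_5)}{g_5(\Delta+g_1)}=\frac{g_2g_4}{(g_2+g_3)(g_3+g_4)}.$$
Both sides are less than 1. For $Z_1=\{p_4\}$, the right side is inverted, so that choice is impossible. Since $(g_2+g_3)(g_3+g_4)=g_3\Delta+g_2g_4$, clearing denominators and dividing by $\Delta$ gives (4). ∎

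Selectors treat the two halves of a set symmetrically. The next block breaks this symmetry.

**Definition 4.3** *(Splitter):* A *splitter* is a path $v_1,\dots,v_N$ with $N=2h+2$. Its input is $v_N$, with capacity $N$. Its outputs are $v_{h+1}$ and $v_{h+2}$, each with capacity $h+2$.

**Lemma 4.4.** *For an input $\Lambda=\{\lambda_1<\dots<\lambda_N\}$, put*
$$X=\{\lambda_2,\lambda_4,\dots,\lambda_{2h}\},\qquad Y=\{\lambda_3,\lambda_5,\dots,\lambda_{2h+1}\}.$$
*A splitter admits exactly the outputs $\Lambda\setminus X$ and $\Lambda\setminus Y$, in either order.*

*Proof.* By (F3), the spectrum is $\Lambda$. Let $X'=\Lambda\setminus\sigma(v_{h+1})$ and $Y'=\Lambda\setminus\sigma(v_{h+2})$. Each has at least $h$ points. If an eigenvector vanishes at a node, its eigenvalue belongs to both branches at that node. Writing $S[i,j]$ for the spectrum on $v_i,\dots,v_j$, we obtain
$$X'=S[1,h]\subseteq S[h+2,N],\qquad Y'=S[h+3,N]\subseteq S[1,h+1].$$
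By interlacing, $X'$ and $Y'$ are disjoint subsets of the interior of $\Lambda$, and any two points of either are separated by a point of the other. Hence they are $X$ and $Y$ in some order. The capacities then determine the outputs.

Conversely, put $a=\lambda_1+\varepsilon$ and $a'=\lambda_N-\varepsilon$ for small $\varepsilon>0$. By (F3), choose the two halves of the path so that
$$S[1,h]=X,\quad S[1,h+1]=Y\cup\{a\},\quad S[h+3,N]=Y,\quad S[h+2,N]=X\cup\{a'\}.$$
Join them by an entry $b$ with $b^2=\varepsilon(\lambda_N-\lambda_1-\varepsilon)$. The characteristic polynomial is
$$P_XP_Y\big((\lambda-a)(\lambda-a')-b^2\big)=P_\Lambda.$$
By (F2), the supports of the outputs avoid $X$ and $Y$, respectively. Reversing the matrix gives the other order. ∎

### C. Operations on Registers

Write the value of a register of capacity $2r+3$ as $\lambda_{-r-1}<\dots<\lambda_{r+1}$. Call $\lambda_0$ its *median* and $\{\lambda_{-i},\lambda_i\}$ its *pair $i$*, for $1\le i\le r$.

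Each step below attaches a new block to one existing register and connects all its other ports to new registers. The diagram therefore remains a tree. The result of a step is held in a new register, and the original stays available. Lemma 4.3(a) gives three operations, none of which restricts the original value.

- *Delete the median.* Attach a selector by its input and take output 1.
- *Delete pair $i$.* Take a selector with $h=r+i$. Attach it by output $2i-2$, or by its input if $i=1$, and take output $2i$. These two values differ in pair $2i-1$ of the selector's input, which is pair $i$ of the attached value. Any attached value can be extended to a suitable input by inserting points.
- *Insert a pair.* Attach a selector by output 2 and take its input. This adds an arbitrary new innermost pair around the median.

We impose constraints on chosen pairs by first deleting all other pairs.

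*Balance.* For each $j\ge2$, keep pairs 1 and $j$ and attach a 7-test by its input. By Lemma 4.3(b), this says exactly that all pairs have a common midpoint $c$. The pairs of a balanced register are thus $c\pm z_i$, where $0<z_1<\dots<z_r$. The next two constraints apply to balanced registers.

*Equal lengths.* For $i<j<k<l$, keep these four pairs, delete the median, and attach a splitter. Relative to $c$, the interior of its first output is $\{-z_l,-z_j,z_i,z_k\}$ or the reflection of this set. Attach a 7-test to that register by output 1. By Lemma 4.3(b), the resulting constraint is exactly
$$z_j-z_i=z_l-z_k.\tag{5}$$

*Cubic constraint.* For $i_1<\dots<i_6$, keep these six pairs, delete the median, and attach a splitter. Attach an 8-test by its input to the first output. Up to reflection, its interior points are $-z_{i_5},-z_{i_3},-z_{i_1},z_{i_2},z_{i_4},z_{i_6}$ relative to $c$. Whenever the two inequalities of Lemma 4.3(c) hold, the constraint is exactly (4) with
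$$g=(z_{i_5}-z_{i_3},\ z_{i_3}-z_{i_1},\ z_{i_1}+z_{i_2},\ z_{i_4}-z_{i_2},\ z_{i_6}-z_{i_4}).\tag{6}$$

### D. The Construction

**Lemma 4.5.** *Let $\Phi$ be a system of polynomial equations with integer coefficients in $x_1,\dots,x_\nu$. In polynomial time, one can find a system in variables $x_0,\dots,x_p$ whose positive solutions project onto those of $\Phi$, and which consists of $x_0=1$ and equations of the forms*
$$x_i+x_j=x_k,\qquad x_i(108+x_j)=108.$$

*Proof.* Move terms so that both sides of each equation have nonnegative coefficients, and add 1 to both sides. Introduce a variable for each intermediate sum and product, using doubling and squaring for large coefficients and exponents. Use one variable for the two sides of each equation.

It remains to express products. The second form, with $x_j=108x$, produces $1/(1+x)$. Reciprocals, squares and products are then obtained in turn from
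$$xy=1\iff\frac1{1+x}+\frac1{1+y}=1,$$
$$\frac1x=\frac1{x+1}+\frac1{x^2+x},\qquad (x+y)^2=x^2+y^2+2xy.$$
All intermediate quantities are positive. ∎

**Algorithm 1**

1. Put $\Phi$ in the form of Lemma 4.5. Using additions, include variables equal to $3,7,8,9$ and $97$.
2. Create a balanced *root* register with $2p+2$ pairs. Represent $x_j$ by the length $d_j=z_{2j+2}-z_{2j+1}$ in the root.
3. For each equation $x_i+x_j=x_k$, start from the root, insert three pairs, and balance the result. Number the pairs of the new register from the inside. Use (5) to impose $z_2-z_1=d_i$, $z_3-z_2=d_j$ and $z_3-z_1=d_k$.
4. For each equation $x_i(108+x_j)=108$, start from the root, insert nine pairs, and balance the result.
   - Use (5) to equate $z_q-z_1$, for $q=2,3,4,5,7,8$, with the lengths representing $1,3,7,8,9,97$, respectively.
   - Use (5) to impose $z_7-z_6=d_i$ and $z_9-z_8=d_j$.
   - Impose cubic constraints on the pairs $(1,2,3,4,5,8)$ and $(1,2,3,4,6,9)$.
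5. For each $0\le j\le\nu$, keep pairs $2j+1$ and $2j+2$ of the root, delete the median, and attach a splitter. Let $\tau_j(A)$ be the difference of the traces of $A$ on the tails of its two output registers.
6. Replace each register with more than three ports by a chain of registers with at most three ports each. If the capacity is $q$, link consecutive registers by a $q$-node path whose ends are ports.
7. Return the network of the diagram.

Constraint (5) applies in steps 3 and 4 because the inserted pairs precede all pairs inherited from the root. By (F3), a link in step 6 admits two values exactly when they are equal.

**Theorem 4.6 (Universality).** *Let $\Phi$ be a finite system of polynomial equations with integer coefficients in $x_1,\dots,x_\nu$. Algorithm 1 constructs in polynomial time a tree $\mathcal{G}$ of maximum degree at most four, a leader set $\mathcal{L}$, and integer linear forms $\tau_0,\dots,\tau_\nu$ in the diagonal entries of a matrix. The value $\delta_\mathcal{L}$ is given by Lemma 3.3, and the following hold.*

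*(a) If $A\in\mathcal{S}(\mathcal{G})$ and $\operatorname{rank}\Gamma(A)=\delta_\mathcal{L}$, then $\tau_0(A)\ne0$, and*
$$x_j=|\tau_j(A)/\tau_0(A)|,\qquad 1\le j\le\nu,\tag{7}$$
*is a positive solution of $\Phi$.*

*(b) Every positive solution of $\Phi$ is given by (7) for some Laplacian $A$ with positive weights and $\operatorname{rank}\Gamma(A)=\delta_\mathcal{L}$.*

*In particular, $\gamma_\mathcal{L}=\delta_\mathcal{L}$ if and only if $\Phi$ has a positive solution.*

*Proof.* All capacities are $O(p)$, and all blocks have $O(p^2)$ nodes. There are polynomially many blocks, so the network, including its sinks, has polynomial size. A block node has at most three neighbors in its block and one adjacent leader. A register's leader is adjacent to at most three ports and one tail. All other nodes have degree at most three.

(a) By Lemma 4.1(a), the register tails give a solution of the diagram. Put $x_j=d_j/d_0>0$ for $0\le j\le p$, and measure all lengths in units of $d_0$. Then $x_0=1$, and step 3 enforces every addition. In particular, the variables for the constants have their intended values.

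Consider an equation treated in step 4. By (6), the first cubic constraint has
$$g=(5,\,3,\,g_3,\,6,\,90),\qquad g_3=z_1+z_2>0.$$
Lemma 4.3(c) applies, and (4) becomes $g_3(99+g_3)=306$. Hence $g_3=3$. The second cubic constraint therefore has
$$g=(6-x_i,\,3,\,3,\,6,\,90+x_j).$$
Lemma 4.3(c) applies again, and (4) becomes
$$18(84+x_i+x_j)=3(6-x_i)(102+x_j).$$
This is equivalent to $x_i(108+x_j)=108$. Thus $(x_1,\dots,x_\nu)$ solves $\Phi$.

The two outputs in step 5 have the same extreme points. Relative to $c$, their interiors are $\{-z_{2j+2},z_{2j+1}\}$ and $\{-z_{2j+1},z_{2j+2}\}$. So $|\tau_j(A)|=2d_j$, which proves (7).

(b) Extend the given solution to $x_0,\dots,x_p$. Take the median and the common midpoint to be 0. For the inserted pairs in steps 3 and 4, take, respectively,
$$(z_1,z_2,z_3)=(1,\ 1+x_i,\ 1+x_k),$$
$$(z_1,\dots,z_9)=(1,\,2,\,4,\,8,\,9,\,10-x_i,\,10,\,98,\,98+x_j).$$
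Both lists are increasing, the second because $x_i=108/(108+x_j)<1$. Place the pairs of the root beyond all these numbers, with $d_j=x_j$ for all $j$, and place its extreme points farther out.

All balance and length constraints hold. The cubic constraints hold by the calculations in (a). By Section IV-C, these values extend to a solution of the whole diagram. Lemma 4.1(b) supplies the Laplacian, and the translation in that lemma does not change the lengths $d_j$. ∎

**Remark 4.1** *(Directed Networks)* Suppose that the two directions of each edge have independent positive weights. On a tree, the resulting Laplacian is diagonally similar to a matrix in $\mathcal{S}(\mathcal{G})$. This similarity preserves the diagonal entries and the controllability rank. Theorem 4.6 therefore holds for these networks as well.

## V. Consequences for Controllability Bounds and Leader Selection

The class $\exists\mathbb{R}$ consists of the problems reducible in polynomial time to deciding existential sentences over the reals. It contains NP, and real solvability of systems of integer polynomial equations is complete for it [16]. In the following statements, the leader set is part of the input and its size is unrestricted.

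**Corollary 5.1.** *On trees of maximum degree at most four, deciding whether $\gamma_\mathcal{L}\le k$ for a given $k$, and deciding whether $\gamma_\mathcal{L}=\delta_\mathcal{L}$, are both $\exists\mathbb{R}$-complete. The same holds when the minimum rank is taken over $\mathcal{S}(\mathcal{G})$.*

*Proof.* After introducing auxiliary unknowns, we may assume that a given polynomial system is quadratic. Write each real unknown as a difference of two positive unknowns. Theorem 4.6 then gives hardness for both matrix classes.

For membership, $\operatorname{rank}\Gamma(A)\le k$ holds exactly when there are $X\in\mathbb{R}^{n\times k}$ and real matrices $Y,Z$ with $AX=XY$ and $B=XZ$. This is an existential condition. The minimum rank equals $\delta_\mathcal{L}$ exactly when, for some $k\le n$, an admissible $A$ satisfies this condition and a PMI sequence of length $k$ exists. The last condition is in NP. ∎

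PMI sequences, zero forcing sequences and their combination in [6] are short certificates of lower bounds on $\gamma_\mathcal{L}$. The next result limits all certificates of this kind.

**Corollary 5.2.** *Consider trees of maximum degree at most four.*

*(a) If every true inequality $\gamma_\mathcal{L}\ge k$ has a certificate of polynomial size that is verifiable in polynomial time, then NP = coNP.*

*(b) For every fixed $0<\varepsilon\le1$, approximating $\gamma_\mathcal{L}$ within an additive error of $n^{1-\varepsilon}$ is $\exists\mathbb{R}$-hard.*

*Proof.* Part (a) holds because deciding $\gamma_\mathcal{L}\ge k$ is coNP-hard by Corollary 5.1.

For (b), take the tree of Theorem 4.6, with $n_0$ nodes and distance bound $\delta$. Choose one sink in each of $q$ copies, and join these sinks in a path. Sinks had degree two, so the degree bound is preserved. Entries of $A$ whose row and column both belong to leaders do not affect $\ker\Gamma(A)^T$, so the ranks of the copies add.

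The minimum rank is thus $q\delta$ if $\Phi$ has a positive solution, and at least $q\delta+q$ otherwise. For $q=(3n_0)^{\lceil1/\varepsilon\rceil}$, the gap exceeds $2(qn_0)^{1-\varepsilon}$. ∎

There is also a consequence that needs no complexity assumption.

**Corollary 5.3.** *For every real algebraic number $\alpha$, there are a tree of maximum degree at most four and a leader set such that $\gamma_\mathcal{L}=\delta_\mathcal{L}$, and every weighting that attains this rank generates a field containing $\alpha$.*

*Proof.* Adding an integer if necessary, assume that $\alpha>0$. Choose positive rationals $a<\alpha<b$ that isolate $\alpha$ among the roots of its minimal polynomial $P$. Clear denominators in
$$P(x_1)=0,\qquad x_1=a+x_2,\qquad x_1+x_3=b,$$
and apply Theorem 4.6. The unique positive solution has $x_1=\alpha$. By (7), $\alpha$ is, up to sign, a ratio of integer linear combinations of the weights. ∎

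In particular, minimizing over all rational weights can overestimate the guaranteed controllable dimension of a tree.

For leader selection, [1] minimizes $|\mathcal{L}|$ subject to $\delta_\mathcal{L}\ge k$ as a way to guarantee $\gamma_\mathcal{L}\ge k$. By Proposition 3.2, this substitution loses nothing on trees when $k=n$. When $k$ is arbitrary, even checking the exact requirement for one proposed leader set on a tree is complete for the complement of $\exists\mathbb{R}$.

## VI. Conclusion

On a tree, the distances to the leaders determine whether the network is completely controllable for all positive weights. The exact guaranteed dimension is much harder to find. With an unrestricted number of leaders, attainment of the distance bound can express any system of integer polynomial equations, already at maximum degree four. Deciding attainment is $\exists\mathbb{R}$-complete, and no efficiently checkable refinement of the bound is exact on all trees unless NP = coNP. The bound can be strict with three leaders, but the construction does not determine the complexity on trees with a fixed number of leaders.
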